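# Wirelessly Powered Federated Learning of Large Models in Static Cells: Minimax Tradeoffs and a Path-Loss Threshold at Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *wirelessly powered federated edge learning* (WP-FEEL), harvested energy pays both for computing gradients and for uploading them. Zeng, Du and Huang analyzed one protocol and found an error term inversely proportional to the cube root of the transferred energy. We determine how much any protocol can gain over this law.

We consider a smooth nonconvex loss shared by all devices, gradient noise of bounded variance, and static channels, in the noise-limited regime. The model size must exceed the numbers of rounds and devices by a logarithmic factor, and the most productive device must have an uplink SNR of at least one. Our lower bounds allow arbitrary device locations, local training, arbitrary channel codes, unlimited bandwidth, feedback and adaptive power allocation.

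For a server-powered planar cell of uniform density, the bounds are tight up to constants. With $N$ rounds, power $P$ and path-loss exponent $2<\alpha<4$, the minimax squared gradient norm in a sufficiently large cell scales as

$$N^{-\frac{5\alpha+10}{11\alpha+16}}P^{-\frac{\alpha+6}{11\alpha+16}}\ \ \text{(orthogonal access)},\qquad N^{-\frac{5\alpha+4}{11\alpha+4}}P^{-\frac{\alpha+4}{11\alpha+4}}\ \ \text{(over-the-air access)}.$$

For $\alpha>4$, both become $N^{-1/2}P^{-1/6}$, which a single device attains. With power-beacons, over-the-air access gains a polynomial factor for $\alpha<4$ and at most a logarithmic factor for $\alpha>4$.

## I. Introduction

*Wireless power transfer* (WPT) lets edge devices train a shared model without draining their batteries. Zeng, Du and Huang [1] quantified the resulting *learning-WPT tradeoff* for devices charged by the server or by power-beacons. Since processor power is cubic in clock frequency, the mini-batch size grows as the cube root of the harvested energy. Their convergence bound accordingly contains a term proportional to the energy raised to the power $-1/3$.

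That bound concerns one protocol, in which each active device uploads a complete gradient on its own sub-band in every round. Optimizing the number of active devices and using over-the-air aggregation are both left for future work in [1]. The cube-root law makes these questions important. It rewards spreading energy over many processors, but additional processors lie farther away, where they are harder both to charge and to hear.

Existing lower bounds fall into two groups. The first concerns nonconvex optimization. It includes the oracle bounds of [2], [3] and their extensions to unequal computing speeds [4] and limited bandwidth [5]. The closest result is Shadowheart SGD [6], which is optimal under unequal computation and communication times. Its lower bound covers methods that evaluate gradients only at the server's points and upload through a prescribed random sparsifier. The second group allows arbitrary encoders over a Gaussian multiple-access channel, but treats one-shot estimation [7] or convex optimization [8] with symmetric users.

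Neither group covers WP-FEEL. Here the server controls each device's sample size and its signal energy through the same variable, and it can adjust this variable after hearing the devices. Devices can also train locally, or accumulate gradients for many rounds before a slow upload.

We give lower bounds that cover all these options. We assume static channels, a common loss, a large model, a noise-limited horizon and an audible best device, as specified in Sections II and III. The main findings are as follows.

1. **From learning to estimation.** Every protocol must solve a sequence of estimation problems, each in half the model dimension. The proof separates a chain from a reused workspace, an idea used for zeroth-order optimization by Xia and Yuan [9].

2. **Information under adaptive WPT.** An explicit *precision function* bounds the Fisher information that reaches the server. The argument extends the method of [7], [10] to feedback and to sample sizes chosen by the receiver.

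3. **Minimax tradeoff for server-WPT.** An analog scheme attains the bound, provided that each recruited device can afford one sample and a short control message. In a planar cell, recruiting more devices improves the exponents in both $P$ and $N$ exactly when $\alpha<4$.

The results extend to beacon-WPT, with a gap of at most a logarithmic factor for over-the-air access. This gap vanishes in planar cells with $\alpha<4$.

Section II gives the models, and Section III relates convergence to estimation. Sections IV and V treat server-WPT and beacon-WPT, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Models

A server trains a model $w\in\mathbb R^q$ with $K$ devices over $N$ rounds. Each round has a computation period followed by an uploading period. The energy models are those of [1]. Unlike [1], we keep locations and channel gains fixed and known during training.

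The letters $c,C$ denote positive universal constants whose values may change. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

### A. Power-Transfer Models

In each round the server selects an allocation $p\in\mathcal P$. Device $k$ harvests the energy $p_k\bar E_k$, which it can spend only in that round.

*1) Server-WPT.* Here $\mathcal P=\{p\ge0:\sum_kp_k\le1\}$ and $\bar E_k=\rho r_k^{-\alpha}\|\tilde h_k\|^2PT^{\rm cmp}$. The parameters are the total power $P$, the conversion gain $\rho$, the distance $r_k$, the WPT channel $\tilde h_k$ and the computation time $T^{\rm cmp}$. As in [1], a device harvests only from its own beam.

*2) Beacon-WPT.* Here $\mathcal P=[0,1]^K$, and $\bar E_k$ is proportional to the spatial-energy density $\lambda_{\rm energy}$ of [1].

### B. Learning Model

**Assumption 1** (Loss Function). The gradient of $F$ is $\mu$-Lipschitz, and $F(0)-\inf F\le\Delta$.

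**Assumption 2** (Sample Gradients). An *evaluation* by device $k$ at a point $w$ draws a fresh sample. It returns a vector with mean $\nabla F(w)$ and total variance at most $\sigma_k^2$.

Thus the devices share one loss. Our lower bounds carry over to larger classes with unequal local losses, but our upper bounds do not.

### C. Computation Model

An evaluation takes $W$ operations, and processor $k$ consumes power $C_kf^3$ at speed $f$. With energy $e\bar E_k$, it can do the work of $b_ke^{1/3}$ evaluations in one round [1, Lemma 4], where

$$b_k=\frac1W\left(\frac{\bar E_k(T^{\rm cmp})^2}{C_k}\right)^{1/3}.$$

We call $a_k=b_k/\sigma_k^2$ the *productivity* of device $k$. Evaluations run one at a time. One that is unfinished at the end of a round may be resumed or dropped in the next. Hence the number of evaluations ever started is less than

$$Q=1+N\sum_k(b_k+1).$$

### D. Uplink Model

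Let $\Omega_k$ be the uplink power gain after fixed receive combining, and let $N_0$ be the noise density. Then $s_k=2\Omega_k\bar E_k/(qN_0)$ is the SNR per model coordinate at full energy.

After normalization, energy $e\bar E_k$ buys a real codeword $x_k$ of any finite length with $\|x_k\|^2\le qs_ke$. With *orthogonal access*, the server receives each $x_k$ in independent standard Gaussian noise. With *over-the-air access*, it receives $\sum_kx_k$ in standard Gaussian noise.

**Assumption 3** (Audible Best Device). We have $a_1=\max_ka_k$ and $s_1\ge1$.

**Definition 1** (Minimax Rate). A *protocol* may be randomized. Its allocations and its output $\hat w$ are arbitrary functions of past channel outputs. Each device chooses its evaluation points and transmitted symbols from its own past replies and all past channel outputs. The energy constraints must hold for every realization.

The *minimax rate* $\epsilon^\star$ is the infimum of those $\epsilon$ for which some $N$-round protocol achieves $\Pr(\|\nabla F(\hat w)\|^2\le\epsilon)\ge2/3$ on every instance satisfying Assumptions 1 and 2.

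Assumptions 1–3 are in force throughout.

## III. Convergence and Distributed Estimation

### A. The Precision Function

The following quantity measures the reciprocal of the gradient error after $m$ rounds.

**Definition 2** (Precision). Let

$$J(m,p)=m\sum_ka_kp_k^{1/3}\theta_k,\qquad J(m)=\max_{p\in\mathcal P}J(m,p),$$

where

$$\theta_k=\begin{cases}\min\{1,ms_kp_k\},&\text{orthogonal access},\\ \min\{1,ms_k\},&\text{over-the-air access with server-WPT},\\ \min\{1,\sqrt{ms_k}\},&\text{over-the-air access with beacon-WPT}.\end{cases}$$

In the second case, Hölder's inequality gives the closed form

$$J(m)=m\Big(\sum_k\big(a_k\min\{1,ms_k\}\big)^{3/2}\Big)^{2/3}.\tag{1}$$

In every case $J(m)\ge ma_1$ and $J(2m)\le4J(m)$.

Let $m^\star$ be the largest integer $m$ with $mJ(m)\le N/(\mu\Delta)$. We call the system *noise-limited* if $1\le m^\star\le N$. The first inequality says that the one-round error $1/J(1)$ is at least the descent term $\mu\Delta/N$. The second excludes horizons too short for a single step. The definition of $m^\star$ gives

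$$\frac{\mu\Delta m^\star}{N}\le\frac1{J(m^\star)}\le\frac{8\mu\Delta m^\star}{N}.\tag{2}$$

### B. Reduction to Direction Estimation

**Definition 3** (Direction Game). Let $d=\lceil q/2\rceil$ and $u\sim\mathcal N(0,2I_d/d)$. In a *sampling model of level $\kappa$*, each evaluation at device $k$ returns a conditionally independent, unbiased estimate $\hat u$ of $u$. Its variance is at most $\sigma_k^2/\kappa$ whenever $\|u\|\le2$.

A protocol runs for $m$ rounds, starting with no evaluation in progress. Each device then names up to $Q$ vectors in the unit ball. The protocol *wins* if some named vector $v$ has $\langle u,v\rangle>1/16$.

The named vectors need not be uploaded. This is how the game accounts for local training.

**Proposition 1.** Let $1\le m\le N$ and $q\ge CN\ln Q$. Suppose that, for some sampling model of level $\kappa$, no $m$-round protocol wins with probability above $1/8$. Then every $N$-round protocol has an instance on which

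$$\Pr\Big(\|\nabla F(\hat w)\|^2\ge c\min\Big\{\frac{\mu\Delta m}N,\kappa\Big\}\Big)\ge\frac12 .$$

This instance also satisfies $\|\nabla F\|^2\le\mu\Delta$ everywhere.

*Proof.* See Appendix A. ∎

The hard instance therefore meets the bounded-gradient assumption of [1], with bound $\mu\Delta+\max_k\sigma_k^2$. Taking $\hat w$ to be a random iterate gives a lower bound on the expected average squared gradient norm used there.

### C. Achievable Convergence

Call $p$ *implementable* for $m$ if its support $\mathcal M$ satisfies

$$J(m,p)\ge ma_1,\qquad\min_{k\in\mathcal M}mb_kp_k^{1/3}\ge1,\qquad q\ge C\ln Q\sum_{k\in\mathcal M}\frac1{ms_k}.\tag{3}$$

Every maximizer of $J(m,\cdot)$ satisfies the first condition. The second gives each recruited device one sample, and it is unnecessary if batch sizes are relaxed to real numbers as in [1]. The third pays for a short control message. It is not required for over-the-air access with beacon-WPT.

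**Proposition 2.** If $p$ is implementable for $m$, then

$$\epsilon^\star\lesssim\frac{\mu\Delta m}N+\frac1{J(m,p)}.$$

*Proof.* See Appendix B. ∎

## IV. Minimax Learning-WPT Tradeoff for Server-WPT

### A. Information Reaching the Server

The results of this subsection hold for server-WPT with either access mode, and for beacon-WPT with orthogonal access. They use the Gaussian sampling model

$$\hat u=u+\frac{\sigma_k}{\sqrt{\kappa d}}\,\xi,\qquad\xi\sim\mathcal N(0,I_d).\tag{4}$$

Fix $\eta\in(0,1]$. Call device $k$ *disclosed* if access is over the air and $ms_k>\eta$. Let $V$ consist of the channel outputs $Y$ and all draws that the disclosed devices could complete with their allocated energy.

**Lemma 1** (Fisher Information). Let $q/2\le d\le q$. For every deterministic $m$-round protocol and every $u$, the Fisher information of $V$ under (4) satisfies

$$\operatorname{tr}\mathcal I_V(u)\le13\kappa d^2J(m)/\eta.$$

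*Proof.* See Appendix C. ∎

This already bounds the gradient deviation studied in [1], for every model size.

**Corollary 1** (Gradient Deviation). Suppose that the true gradient has prior $\mathcal N(0,\Phi I_q/q)$ and that evaluations add $\mathcal N(0,\sigma_k^2I_q/q)$ noise. Any estimate formed by the server after $m$ rounds has mean-square error at least $1/(\Phi^{-1}+13J(m))$.

*Proof.* Condition on the random seeds. The van Trees inequality [11] bounds the error below by $q^2/(q^2/\Phi+\mathbb E\operatorname{tr}\mathcal I_V)$. Apply Lemma 1 with $d=q$ and $\kappa=\eta=1$. ∎

The next lemma includes the devices' private knowledge.

**Lemma 2** (Hardness of the Game). If $q\ge C\ln Q$ and $\kappa=c/J(m)$, then no $m$-round protocol wins under (4) with probability above $1/8$.

*Proof.* See Appendix D. ∎

### B. The Minimax Tradeoff

**Theorem 1** (Convergence with Server-WPT). Consider a noise-limited system with server-WPT, either access mode, and $q\ge CN\ln Q$. Then

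$$\epsilon^\star\ge\frac c{J(m^\star)}.$$

Conversely, $\epsilon^\star\le C/J(m^\star,p)$ for every $p$ that is implementable for $m^\star$. In particular, if such a $p$ attains a constant fraction of $J(m^\star)$, then

$$\epsilon^\star\asymp\frac1{J(m^\star)}\asymp\frac{\mu\Delta m^\star}N.$$

*Proof.* Apply Proposition 1 with Lemma 2, and Proposition 2, at $m=m^\star$. Then use (2). ∎

A *regular cell* has identical devices, distances $r_k\asymp\sqrt k$, a path-loss exponent $\alpha>2$, and fading gains between two positive constants. This describes a uniform planar density. For regular cells, all constants may also depend on $\alpha$ and on the bounds in this definition.

**Corollary 2** (Effect of Path Loss). Consider a regular cell with server-WPT. Suppose that $q\ge C(N+K)\ln Q$ and $\max\{1,C(s_1/b_1^3)^{1/2}\}\le m^\star\le N$. Then $\epsilon^\star\asymp1/J(m^\star)$, and the following hold.

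(a) If $\alpha<4$, then

$$\epsilon^\star\asymp\Big(\frac{\mu\Delta}N\Big)^{\frac{1+\gamma}{2+\gamma}}\big(a_1s_1^\gamma\big)^{-\frac1{2+\gamma}}+\Big(\frac{\mu\Delta}{Na_1K^{(4-\alpha)/6}}\Big)^{1/2},\tag{5}$$

where $\gamma=\frac{4-\alpha}{6(\alpha+1)}$ for orthogonal access and $\gamma=\frac{4-\alpha}{6\alpha}$ for over-the-air access.

(b) If $\alpha=4$, then $J(m)\asymp ma_1\ln^{2/3}(2\min\{K,ms_1\})$ for both access modes.

(c) If $\alpha>4$, then $\epsilon^\star\asymp\sqrt{\mu\Delta/(Na_1)}$ for both access modes, and device 1 alone attains this rate.

*Proof.* See Appendix F. ∎

Since $a_1,b_1\propto P^{1/3}$ and $s_1\propto P/q$, the lower limit on $m^\star$ does not depend on $P$. The first term of (5) dominates in a large cell and gives the rates in the abstract. These describe the range of $N$ allowed by the model size, rather than the limit $N\to\infty$ at fixed $q$. Three effects explain them.

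- (Threshold at four). With free uplinks, the best allocation yields a number of samples proportional to $P^{1/3}(\sum_kr_k^{-\alpha/2})^{2/3}$. In the plane, this sum grows polynomially with the cell size exactly when $\alpha<4$.

- (Training horizon). A longer horizon permits slower steps, and a slower step lets more distant devices be heard. The number of useful devices then grows with $N$, which gives decay faster than $N^{-1/2}$.

- (Access mode). The two server-WPT precisions differ only in the factor $p_k$ inside $\theta_k$. Over the air, each device is heard as if it had received the whole power budget. This raises the number of useful devices from order $(ms_1)^{1/(\alpha+1)}$ to order $(ms_1)^{1/\alpha}$.

## V. Extension to Beacon-WPT

For orthogonal access, Lemma 2 already applies. Over-the-air access needs a different argument. A server can send extra energy to a device that holds an unusually large gradient, whereas beacons cannot. The hard sampling model therefore puts the signal in rare, large samples. Define

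$$\ell(m)=\left\lceil\frac{\ln(2K)}{\ln\big(2J(m)/(ma_1)\big)}\right\rceil\le\lceil\log_2(2K)\rceil .$$

**Lemma 3** (Rare Samples). Consider beacon-WPT with over-the-air access and $q\ge C\ln Q$. There is a sampling model of level $c/(\ell(m)J(m))$ under which no $m$-round protocol wins with probability above $1/8$.

*Proof.* See Appendix E. ∎

**Theorem 2** (Convergence with Beacon-WPT). Consider a noise-limited system with beacon-WPT and $q\ge CN\ln Q$. Then $\epsilon^\star\ge c/J(m^\star)$ for orthogonal access, and $\epsilon^\star\ge c/(\ell(m^\star)J(m^\star))$ for over-the-air access. In both cases, $\epsilon^\star\le C/J(m^\star,p)$ for every $p$ that is implementable for $m^\star$.

*Proof.* Argue as for Theorem 1, using Lemma 2 or Lemma 3. ∎

**Corollary 3.** Consider a noise-limited regular cell with beacon-WPT, $q\ge C(N+K)\ln Q$ and $m^\star b_1\ge1$. For orthogonal access,

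$$\epsilon^\star\asymp\Big(\frac{\mu\Delta}N\Big)^{\frac{\alpha+2}{2\alpha+2}}\big(a_1s_1^{2/\alpha}\big)^{-\frac\alpha{2\alpha+2}}+\Big(\frac{\mu\Delta}{Na_1K}\Big)^{1/2}.\tag{6}$$

For over-the-air access with $\alpha<4$,

$$\epsilon^\star\asymp\Big(\frac{\mu\Delta}N\Big)^{3/5}\big(a_1s_1^{1/2}K^{1-\alpha/4}\big)^{-2/5}+\Big(\frac{\mu\Delta}{Na_1K}\Big)^{1/2}.\tag{7}$$

For over-the-air access with $\alpha>4$, the rate lies between $c/\ln(2K)$ and $C$ times the right side of (6).

*Proof.* See Appendix F. ∎

The first term of (6) does not depend on $K$, so orthogonal access eventually stops benefiting from a larger cell. In (7), both terms decrease polynomially with $K$.

The table lists the large-cell exponents under the conditions of Corollaries 2 and 3. The energy parameter $\mathcal E$ is $P$ or $\lambda_{\rm energy}$, and $\epsilon^\star\propto N^{-x}\mathcal E^{-y}$. The second column corresponds to the exponent $1/3$ of [1].

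| Setting | Exponent of $\mathcal E$ in $J(1)$ | $x$ | $y$ |
|---|---|---|---|
| Server, either access, $\alpha>4$ | $\frac13$ | $\frac12$ | $\frac16$ |
| Server, orthogonal, $\alpha<4$ | $\frac{\alpha+6}{6\alpha+6}$ | $\frac{5\alpha+10}{11\alpha+16}$ | $\frac{\alpha+6}{11\alpha+16}$ |
| Server, over the air, $\alpha<4$ | $\frac{\alpha+4}{6\alpha}$ | $\frac{5\alpha+4}{11\alpha+4}$ | $\frac{\alpha+4}{11\alpha+4}$ |
| Beacons, orthogonal | $\frac{\alpha+6}{3\alpha}$ | $\frac{\alpha+2}{2\alpha+2}$ | $\frac{\alpha+6}{6\alpha+6}$ |
| Beacons, over the air, $\alpha<4$ | $\frac56$ | $\frac35$ | $\frac13$ |

## VI. Concluding Remarks

For large models in static cells with a common loss, we have determined how far the cube-root law can be improved. With server-WPT, the precision exponent rises above $1/3$ only when $\alpha<4$, and it stays below $1/2$ for all $\alpha>2$. In regular server-powered cells, local training, channel coding and extra bandwidth improve our analog schemes by at most a constant factor. We have not optimized the constants.

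The minimax rates with unequal local losses, mobility, batteries or small models are not determined here. It also remains open whether the factor $\ell(m^\star)$ in Theorem 2 is necessary.

## Appendix

### A. Proof of Proposition 1

The construction builds on the zero-chain of [2], the smooth progress indicator of [3], the workspace of [9], and the blockwise radial map and gradient bound of [12].

**1) The function.** Put $n=\lceil2N/m\rceil$ and $d_0=\lfloor(q-d)/n\rfloor$. Write $w=(z,y_1,\dots,y_n)$ with $z\in\mathbb R^d$ and $y_j\in\mathbb R^{d_0}$, ignoring leftover coordinates.

Draw independent $u_j\sim\mathcal N(0,2I_d/d)$ and uniform unit vectors $e_j\in\mathbb R^{d_0}$. Let $\mathcal G$ be the event that $1\le\|u_j\|\le2$ for all $j$. The bounds in Steps 1–4 are on $\mathcal G$. Set

$$\phi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad t_j=\langle u_j,\phi(z)\rangle,\qquad x_j=\langle e_j,\phi(y_j)\rangle,\qquad x_0=1.$$

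Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $l=1,2,3$, let $\psi_l(x)=\psi(16x-l)$, which rises on $[l/16,(l+1)/16]$. With $A=1+96\|\psi'\|_\infty^2$, define

$$\pi_j=\psi_3(x_{j-1})\Big[1-\psi\Big(\sum_{i\ge j}\psi_2(x_i)\Big)\Big],\qquad H_j=2+t_j+\psi_1(t_j)(1+x_j),$$

$$U=\sum_{j=1}^n\big[\pi_jH_j+A\psi_1(x_j)(1+x_j)\big],\qquad f=\sqrt{1+\|z\|^2}+\sum_{j=1}^n\sqrt{1+\|y_j\|^2}-U.$$

If $\pi_j>0$ and $j\ge2$, then $\psi_2(x_{j-1})=1$, so $\pi_i=0$ for all $i<j$. Thus **at most one $\pi_j$ is nonzero at any point**. Wherever $\pi_j=0$, one of its factors vanishes together with all its derivatives.

**2) Regularity.** We have $0\le H_j\le6$ and $0\le U\le6+2An$. Hence $f(0)-\inf f\le Cn$.

Since $\psi_2\ge0$ has a bounded second derivative, $(\psi_2')^2\le C\psi_2$. The sum $\Sigma_j=\sum_{i\ge j}\psi_2(x_i)$ therefore satisfies $\|\nabla_x\Sigma_j\|^2\le C\Sigma_j$, and its Hessian is diagonal and bounded. The derivatives of $\psi$ at $\Sigma_j$ vanish unless $\Sigma_j\le1$. So the gradient and Hessian of $\pi_j$ in $x$ have norms at most $C$, independently of $n$.

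Each $x_i$ depends on its own block, and $\phi$ has bounded first and second derivatives. By the chain rule, $\pi_j$ and $\pi_jH_j$ have bounded gradients and Hessians in $w$. Only one $j$ contributes at each point. All other terms of $f$ separate over blocks and have bounded derivatives. Consequently, for a universal $C_0$,

$$\|\nabla^2f\|\le C_0,\qquad\|\nabla f\|^2\le Cn.$$

**3) The gradient is large before the last stage.** Let $e$ be a unit vector, $\Lambda\ge1$, $v=\phi(y)$ and $x=\langle e,v\rangle\le1/4$. We claim that

$$G:=\phi(y)-\Lambda\nabla_y\langle e,\phi(y)\rangle\quad\text{satisfies}\quad\|G\|\ge\tfrac12.\tag{8}$$

With $s=\sqrt{1-\|v\|^2}$, we have

$$G=(1+\Lambda sx)v-\Lambda se,\qquad\langle G,v\rangle=\|v\|^2-\Lambda s^3x,\qquad-\langle G,e\rangle=\Lambda s(1-x^2)-x.$$

Suppose $x\le0$. Then $\|G\|\ge\|v\|$. If $\|v\|<1/2$, then $-\langle G,e\rangle\ge s^3>1/2$.

Suppose $x>0$, and let $v_\perp$ be the part of $v$ orthogonal to $e$. Then $\|G\|\ge\|v_\perp\|$. If $\|v_\perp\|<1/2$, then $s^2\ge11/16$ and $-\langle G,e\rangle\ge\frac{15}{16}s-\frac14>\frac12$. This proves (8).

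Next,

$$\frac{\partial U}{\partial t_j}=\pi_j\big[1+\psi_1'(t_j)(1+x_j)\big],\qquad\frac{\partial U}{\partial x_j}\ge\pi_j\psi_1(t_j)+\psi_1(x_j).\tag{9}$$

For the inequality, the only negative terms are $H_i\,\partial\pi_i/\partial x_j$ with $i\le j$. At most one is nonzero, and it is at least $1-A$. It can be nonzero only when $\psi_2'(x_j)\ne0$, in which case the term $A\psi_1(x_j)=A$ compensates for it.

Now suppose $x_n\le1/4$. If some $x_j\in[1/8,1/4]$, then (9) lets us apply (8) to block $y_j$. Otherwise, let $j-1$ be the largest index with $x_{j-1}>1/4$. Then $x_i<1/8$ for all $i\ge j$, so $\pi_j=1$.

- If $t_j\le1/4$, apply (8) to block $z$ with $e=u_j/\|u_j\|$.
- If $t_j>1/4$, apply (8) to block $y_j$.

In every case,

$$x_n\le1/4\ \Longrightarrow\ \|\nabla f\|\ge1/2.\tag{10}$$

**4) Sample gradients and scaling.** An evaluation at device $k$ draws independent estimates $\hat u_1,\dots,\hat u_n$ from that device's sampling model. It returns the gradient of

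$$f-\sum_j\pi_j\langle\hat u_j-u_j,\phi(z)\rangle.$$

This reply is unbiased. Only one summand contributes at each point, so its variance is at most $C\sigma_k^2/\kappa$.

Put $\delta=c\min\{\mu\Delta/n,\kappa\}$ and

$$F(w)=\frac{C_0\delta}\mu f\Big(\frac{\mu w}{C_0\sqrt\delta}\Big),$$

and scale the replies in the same way. Gradients are multiplied by $\sqrt\delta$. For small $c$, Assumptions 1 and 2 hold and $\|\nabla F\|^2\le\mu\Delta$. We continue in unscaled coordinates.

Define the *$j$-truncated reply* by replacing $\psi_1(t_j)$ and all $\psi_l(x_i)$ with $i\ge j$ by zero before differentiating. It equals the true reply whenever

$$t_j\le1/16\quad\text{and}\quad x_i\le1/16\ \text{ for all }i\ge j.\tag{11}$$

Its stage-$j$ term is the gradient of $-\psi_3(x_{j-1})\,(2+\langle\hat u_j,\phi(z)\rangle)$. Hence it depends only on the point, on $(u_i,e_i,\hat u_i)_{i<j}$, and on $\hat u_j$.

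**5) Phases.** Fix the protocol's random seeds, and let it idle after round $N$. Order the events of each round as follows: the allocation, the computations of devices $1,\dots,K$, and the transmissions. Devices do not interact while computing, so this loses no generality.

Define an auxiliary run with phases $1,\dots,n$. An evaluation started in phase $j$ receives the $j$-truncated reply, whenever it is completed. Phase $j$ ends *early* when a device is about to start an evaluation with $t_j>1/16$, and that request passes to phase $j+1$. Otherwise the phase ends *on time*, at the $m$-th round end after its start. Everything up to the end of phase $j$ is independent of $e_j$ and of $(u_i,e_i)_{i>j}$.

Condition on the history before phase $j$, on $(u_i,e_i)_{i<j}$, and on all draws $\hat u_i$ with $i<j$. Replies to evaluations inherited from earlier phases are then constants. Continue phase $j$ for $m$ round ends, ignoring the early stopping rule. This is a play of the direction game with $u=u_j$, in which each device names the vectors $\phi(z)$ of its evaluation points. Therefore each phase ends early with probability at most $1/8$.

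By Markov's inequality, more than $n/2$ phases end on time with probability at least $3/4$. Since $mn/2\ge N$, phase $n$ has then not ended when $\hat w$ is produced.

For each $i$, at most $Q$ points are evaluated or output before phase $i$ ends, and they are independent of $e_i$. By the spherical cap bound, each has $x_i>1/16$ with probability at most $e^{-d_0/512}$. The condition on $q$ gives $nQe^{-d_0/512}\le1/8$. It also gives $\Pr(\mathcal G^c)\le2ne^{-cd}\le1/8$.

With probability at least $1/2$, therefore, $\mathcal G$ holds, every evaluation satisfies (11) for its phase, and $x_n(\hat w)\le1/16$. On this event the auxiliary and true runs coincide, and (10) gives $\|\nabla F(\hat w)\|^2\ge\delta/4$. Averaging over the seeds and then fixing the hidden vectors in $\mathcal G$ yields the required instance. ∎

### B. Proof of Proposition 2

Write $J=J(m,p)$ and $\epsilon=\mu\Delta m/N+1/J$. If $N<3m$, output $0$, which satisfies $\|\nabla F(0)\|^2\le2\mu\Delta\le6\epsilon$.

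Otherwise, start at $0$ and take $n=\lfloor N/(3m)\rfloor$ steps $w\leftarrow w-g/(3\mu)$, each lasting $3m$ rounds. Output one of the $n$ points at which gradients were computed, chosen uniformly. Note that $\mu\Delta/n\le6\epsilon$.

For $k\in\mathcal M$, define

$$J_k=ma_kp_k^{1/3},\qquad\omega_k=J_k\theta_k/J,\qquad v_k=\epsilon J/J_k.$$

The $\omega_k$ are inverse-variance weights, as in [6]. Since $\epsilon J\ge1$ and $J\ge ma_1\ge J_k$,

$$\sum_k\omega_k=1,\qquad v_k\ge\max\{\epsilon,1/J_k\},\qquad\sum_k\omega_k^2v_k/\theta_k=\epsilon.\tag{12}$$

In the first $m$ rounds of a step, device $k$ averages $\lfloor mb_kp_k^{1/3}\rfloor$ sample gradients at $w$. The result $g_k$ has mean $G=\nabla F(w)$ and variance at most $2v_k$. It remains to form $g$.

**1) Orthogonal access, or over-the-air access with server-WPT.** In the next $m$ rounds, device $k$ reports the least integer $l_k\ge0$ for which $A_k:=2^{l_k}v_k\ge\|g_k\|^2$. Assume for now that the reports are error-free. Since $A_k\le v_k+2\|g_k\|^2$,

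$$\mathbb E[A_k\mid w]\le v_k\big(5+2\|G\|^2/\epsilon\big).\tag{13}$$

In each of the last $m$ rounds, the devices transmit as follows.

- With orthogonal access, the allocation is $p$, and device $k$ sends $\sqrt{qs_kp_k/A_k}\,g_k$.
- Over the air, put $Z=\sum_k\omega_k^2A_k/s_k$. Device $k$ receives the power fraction $\omega_k^2A_k/(s_kZ)$ and sends $\sqrt{q/Z}\,\omega_kg_k$.

Both choices satisfy the energy constraints. After averaging and rescaling, the server obtains $g=\sum_k\omega_kg_k$ plus centered noise. The total noise variance is $\sum_k\omega_k^2A_k/(ms_kp_k)$ in the first case and $Z/m$ in the second. Both are at most $\sum_k\omega_k^2A_k/\theta_k$.

By (12) and (13), $g$ is unbiased and $\mathbb E[\|g\|^2\mid w]\le3\|G\|^2+7\epsilon$. Smoothness gives, for the next iterate $w^+$,

$$\mathbb E[F(w^+)\mid w]\le F(w)-\frac{\|G\|^2}{6\mu}+\frac{7\epsilon}{18\mu}.$$

Summing over the steps yields $\mathbb E\|\nabla F(\hat w)\|^2\le39\epsilon$. Thus $\|\nabla F(\hat w)\|^2\le234\epsilon$ with probability at least $5/6$.

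We now implement the reports. By (13), the expected sum of $2^{l_k}$ over all steps and devices is at most $83NK$. With probability at least $11/12$, no report exceeds $\bar l=\lceil\log_2(1000NK)\rceil$.

Put $\Sigma=\sum_{k\in\mathcal M}1/(ms_k)$, and give device $k$ the fraction $1/(ms_k\Sigma)$ during the reporting rounds. It repeats a pulse in one of $\bar l+1$ positions reserved for it, with total received energy $q/\Sigma$. Each report is decoded incorrectly with probability at most $\bar le^{-q/(4\Sigma)}$. By (3), the probability of any decoding error is at most $1/12$.

A device stays silent if an instruction would exceed its budget. The actual and error-free runs agree with probability at least $5/6$, which proves the claim.

**2) Over-the-air access with beacon-WPT.** We use gradient clipping and no reports. Let $\Pi_k$ be the projection onto the ball of radius $\tau_k=12v_k/\sqrt\epsilon$. Device $k$ repeats the codeword

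$$\sqrt{q/(144m\epsilon)}\;\omega_k\Pi_kg_k$$

for $m$ rounds. Since $\omega_k\tau_k=12\sqrt\epsilon\,\theta_k$, its energy per round is at most $q\theta_k^2/m\le qs_k$. The server obtains $g=\sum_k\omega_k\Pi_kg_k$ plus noise of variance $144\epsilon$. Projections are nonexpansive, so $g$ has variance at most $146\epsilon$. Here and in the next three displays, expectations are conditional on $w$.

If $\|G\|\le\tau_k/2$, then

$$\|\mathbb E\Pi_kg_k-\Pi_kG\|\le\mathbb E\big(\|g_k-G\|-\tau_k/2\big)^+\le v_k/\tau_k=\sqrt\epsilon/12.$$

Otherwise, the left side is at most $\sqrt{2v_k}\le\|\Pi_kG\|/4$.

The vector $\bar G=\sum_k\omega_k\Pi_kG$ is a nonnegative multiple of $G$. Its norm $h$ satisfies

$$\min\{\|G\|,12\sqrt\epsilon\}\le h\le\|G\|,\qquad\|\mathbb Eg-\bar G\|\le h/4+\sqrt\epsilon/12.$$

Considering separately $\|G\|\ge\sqrt\epsilon/3$ and $\|G\|<\sqrt\epsilon/3$ for the first bound, we get

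$$\langle G,\mathbb Eg\rangle\ge h\|G\|/2-\epsilon,\qquad\mathbb E\|g\|^2\le2h^2+147\epsilon.$$

Each step therefore decreases $F$ in expectation by at least $(h\|G\|-153\epsilon)/(18\mu)$. At the output point, $\mathbb E[h\|G\|]\le261\epsilon$. Markov's inequality and the lower bound on $h$ give $\|G\|\le66\sqrt\epsilon$ with probability at least $2/3$. ∎

### C. Proof of Lemma 1

Fix $u$ and write $J=J(m)$. Give device $k$ a tape $X_k$ of $\lfloor mb_k\rfloor$ draws from (4), with noise vectors $\xi_{k,l}$, which it reads in order. Let $p^{(i)}$ be the allocation in round $i$, and let $\bar p\in\mathcal P$ be the average allocation. Define

$$B_k=\Big\lfloor b_k\sum_i(p_k^{(i)})^{1/3}\Big\rfloor,\qquad J_k=\frac{B_k}{\sigma_k^2}\le ma_k\bar p_k^{1/3},\qquad S_k=\frac1{\sigma_k}\sum_{l\le B_k}\xi_{k,l}.$$

The counts $B_k$ are functions of $Y$. The score of $V$ is the conditional expectation of the score of the tapes. Entries beyond $B_k$ do not affect $V$ and have conditional mean zero. Hence

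$$\operatorname{tr}\mathcal I_V(u)=\kappa d\,\mathcal F,\qquad\mathcal F:=\mathbb E\Big\|\sum_k\mathbb E[S_k\mid V]\Big\|^2.$$

We must show that $\mathcal F\le13dJ/\eta$. We use three facts.

First, the number of entries released in a round is chosen before those entries affect anything. Martingale orthogonality gives

$$\mathbb E\|S_k\|^2=d\,\mathbb EJ_k,\qquad\mathbb E\langle S_k,S_{k'}\rangle=0\quad(k\ne k').\tag{14}$$

Second, for an undisclosed device, let $D_k$ be the relative entropy of the law of $X_k$ given $V$ from its unconditional law. For a fixed value of $B_k$, the unconditional law of $S_k$ is $\mathcal N(0,J_kI_d)$. The Donsker–Varadhan inequality, used as in [10], gives

$$\|\mathbb E[S_k\mid V]\|^2\le2J_kD_k.\tag{15}$$

Third, the tapes are independent, and $V$ is a function of $Y$ and the other tapes $X_{-k}$. Thus

$$\mathbb ED_k=I(X_k;V)\le I(X_k;Y\mid X_{-k})\le\tfrac12qms_k\,\mathbb E\bar p_k.\tag{16}$$

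For the last step, compare the output law with the law obtained when device $k$ is silent. By the chain rule, their relative entropy is half the expected energy of device $k$, even with feedback.

**1) Over-the-air access with server-WPT.** Disclosed devices have $\theta_k\ge\eta$, so their $J_k$ sum to at most $J/\eta$. By (14), the sum of their $S_k$ has second moment at most $dJ/\eta$.

Undisclosed devices have $\theta_k=ms_k$. Summing over these devices, (15) and the Cauchy–Schwarz inequality give

$$\Big\|\sum_k\mathbb E[S_k\mid V]\Big\|^2\le2\Big(\sum_kJ_kms_k\Big)\Big(\sum_k\frac{D_k}{ms_k}\Big).$$

The first sum on the right is at most $J(m,\bar p)\le J$ for every realization. The second has mean at most $q/2$ by (16). Consequently $\mathcal F\le2dJ/\eta+2qJ\le6dJ/\eta$.

**2) Orthogonal access.** Here $V=Y$. The density of $Y$ given the tapes is a product of factors, each involving only $Y$ and one tape. So the tapes are independent given $Y$. By (14), the cross terms in $\mathcal F$ vanish, and

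$$\mathcal F=\sum_k\mathcal F_k,\qquad\mathcal F_k=\mathbb E\|\mathbb E[S_k\mid Y]\|^2.$$

For beacon-WPT, (14)–(16) give $\mathcal F_k\le ma_k\min\{d,qms_k\}$. Hence $\mathcal F\le2dJ$.

For server-WPT, put

$$p_k^*=\min\Big\{1,\frac1{ms_k}\Big\},\qquad\Gamma_k=ma_k(p_k^*)^{1/3}\,ms_kp_k^*,\qquad\varrho_k=\frac{\mathbb E\bar p_k}{p_k^*}.$$

Thus $\Gamma_k$ is the contribution of device $k$ to $J(m,p)$ when $p_k=p_k^*$.

If $\varrho_k>1$, then $ms_k\mathbb E\bar p_k>1$. Also $\mathcal F_k\le dma_k(\mathbb E\bar p_k)^{1/3}$ by (14) and Jensen's inequality. These devices together contribute at most $dJ(m,\mathbb E\bar p)\le dJ$.

For the other devices, split $S_k=S_k'+S_k''$, where $S_k'$ contains the entries with $l\le mb_k(p_k^*)^{1/3}$. The argument for (15), together with (16), gives

$$\mathbb E\|\mathbb E[S_k'\mid Y]\|^2\le q\Gamma_k\varrho_k.$$

The sum $S_k''$ is empty unless $\bar p_k>p_k^*$, and in that event $J_k\le\Gamma_k\bar p_k/p_k^*$. The argument for (14) gives $\mathbb E\|S_k''\|^2\le d\Gamma_k\varrho_k$. Therefore $\mathcal F_k\le6d\Gamma_k\varrho_k$.

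Finally, maximize $\sum_k\Gamma_k\varrho_k$ subject to $0\le\varrho_k\le1$ and $\sum_kp_k^*\varrho_k\le1$. Some maximizer has at most one fractional coordinate. Its coordinates equal to one form a feasible allocation, and the fractional device alone forms another. The maximum is thus at most $2J$, and $\mathcal F\le dJ+12dJ$. ∎

### D. Proof of Lemma 2

Fix the random seeds. Take $\eta=2^{-15}$ and $\kappa=\eta^3/J(m)$.

**1) Public information.** For $u\sim\mathcal N(0,\nu I)$ and positive smooth $L$, the Gaussian logarithmic Sobolev inequality [13] states that

$$\mathbb E[L\ln L]-\mathbb EL\,\ln\mathbb EL\le\frac\nu2\,\mathbb E\frac{\|\nabla L\|^2}L.$$

As in [14], apply it to the likelihood of each value of $V$ and integrate over $V$. With $\nu=2/d$, Lemma 1 gives $I(u;V)\le13\eta^2d$.

Let $\imath$ be the information density of $(u,V)$. Its negative part has mean at most one, so

$$\Pr(\imath>\eta d)\le13\eta+\frac1{\eta d}.$$

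**2) Private information.** For an undisclosed device, let $L_k$ be the likelihood ratio of $X_k$ under $u$ relative to $u=0$. Since $ma_k\le J(m)$,

$$\mathbb EL_k\le\mathbb E\exp(\eta^3d\|u\|^2)=(1-4\eta^3)^{-d/2}\le e^{\eta d}.\tag{17}$$

We claim that the law of $X_k$ given $(u,V)$ has density $L_kR_k$ with respect to a kernel that does not depend on $u$, where $\mathbb ER_k\le e^{8\eta d}$.

For orthogonal access, take the kernel to be the law of $X_k$ given $V$ when $u=0$. By the factorization in Appendix C, $R_k$ is a normalizing factor depending only on $(u,V)$. It equals $\mathbb E[1/L_k\mid u,V]$, so $\mathbb ER_k=1$.

For over-the-air access, take the kernel to be the law of $X_k$ when $u=0$. For fixed $u$, the quantity $\mathbb E[R_k\mid u]-1$ is the $\chi^2$-divergence of the law of $(X_k,V)$ from the product of its marginals. Data processing lets us replace $V$ by $(X_{-k},Y)$. Jensen's inequality then gives

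$$\mathbb ER_k\le\mathbb E\int\frac{\mathsf p(y\mid X_k,X_{-k})^2}{\mathsf p(y\mid X_k',X_{-k})}\,dy,$$

where $\mathsf p$ is the output density and $X_k'$ is an independent copy of $X_k$ given $u$.

Along an output sequence $y$, let $\chi_t$ and $\chi_t'$ be the conditional means of symbol $t$ under the two densities. The integrand equals $\exp\sum_t(\chi_t-\chi_t')^2$ times the density of a process with unit Gaussian noise and conditional means $2\chi_t-\chi_t'$. Only the input of device $k$ differs, so

$$\sum_t(\chi_t-\chi_t')^2\le4qms_k\le8\eta d.$$

This proves the claim.

**3) Change of measure.** By Markov's inequality, $L_kR_k\le e^{11\eta d}$ for all undisclosed devices, except with probability $2Ke^{-\eta d}$.

The law of $(u,V,X_k)$ has density $e^\imath L_kR_k$ with respect to a law under which $u$ is independent of $(V,X_k)$. Under that law, each vector named by device $k$ wins with probability at most $e^{-d/1024}$. The vectors of a disclosed device are functions of $V$, so for them only the factor $e^\imath$ is needed. Therefore

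$$\Pr(\text{win})\le13\eta+\frac1{\eta d}+2Ke^{-\eta d}+KQe^{12\eta d-d/1024}.$$

Since $K\le Q$, this is at most $1/8$ when $d\ge C\ln Q$. ∎

### E. Proof of Lemma 3

Fix the seeds, keep $\eta=2^{-15}$, and write $J=J(m)$ and $\ell=\ell(m)$. A device with $mb_k<1$ completes no evaluation, so we may give it $\hat u=u$. For the others, we add Gaussian noise to the Bernoulli construction of [3]:

$$\hat u=\frac\zeta{\beta_k}\Big(u+\sqrt{\frac\ell{\eta^3d}}\,\xi\Big),\qquad\zeta\sim\operatorname{Ber}(\beta_k),\qquad\beta_k=\frac{\eta^2}{\sigma_k^2J}.$$

Here $\beta_k\le1$ because $\sigma_k^2J\ge mb_k\ge1$. For $\|u\|\le2$, the variance is at most $(4+\ell/\eta^3)/\beta_k$. The model thus has level $c/(\ell J)$.

Use tapes of length $\lfloor mb_k\rfloor$. The expected number of nonzero entries on tape $k$ is at most $\eta^2ma_k/J$. The probability that some tape has more than $\ell$ nonzero entries is therefore at most

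$$K(\eta^2ma_1/J)^{\ell+1}\le\eta^2.$$

Let $\mathcal A$ be the set of devices with a nonzero entry. Then $\mathbb E\sum_{k\in\mathcal A}\theta_k\le\eta^2$. Hence, except with probability $\eta$, this sum is at most $\eta<1$, which forces $\sum_{k\in\mathcal A}\sqrt{ms_k}\le\eta$.

Condition on a pattern of nonzero entries with both properties. The pattern is independent of $u$. Let $\mathbb P$ be the resulting law, and let $\mathbb Q$ be the law obtained by deleting the signals of $\mathcal A$ from the channel. Their superposition over the $m$ rounds has norm at most $\eta\sqrt q$. So $D(\mathbb P\|\mathbb Q)\le\eta^2q/2\le\eta^2d$.

Under $\mathbb Q$, the channel outputs are independent of $u$ and the tapes. Each device has at most $\ell$ informative draws, so its likelihood ratio satisfies (17). Changing measure as in Appendix D gives

$$\mathbb Q(\text{win})\le Ke^{-\eta d}+KQe^{2\eta d-d/1024}\le e^{-\eta d/2}.$$

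Every event $E$ satisfies $\mathbb P(E)\ln(1/\mathbb Q(E))\le D(\mathbb P\|\mathbb Q)+\ln2$. Thus $\mathbb P(\text{win})\le2\eta+2/(\eta d)$. Adding the probability $\eta+\eta^2$ of the excluded patterns leaves a total below $1/8$. ∎

### F. Proofs of Corollaries 2 and 3

**1) Server-WPT.** In a regular cell, $a_k/a_1=b_k/b_1\asymp k^{-\alpha/6}$ and $s_k\asymp s_1k^{-\alpha}$. Put $\chi=\alpha+1$ for orthogonal access and $\chi=\alpha$ for over-the-air access. Define

$$M=\min\{K,\lfloor(ms_1)^{1/\chi}\rfloor\},\qquad\Psi=\sum_{k\le M}k^{-\alpha/4}\ge M^{1-\alpha/4}.$$

We show that

$$J(m)\asymp ma_1\Psi^{2/3}.\tag{18}$$

By Hölder's inequality, devices $k\le M$ contribute at most $Cma_1\Psi^{2/3}$. If there are further devices, then $ms_1\le(2M)^\chi$. For orthogonal access, use $\min\{1,x\}\le x^{2/3}$ to bound their contribution by

$$m\sum_{k>M}a_k(ms_k)^{2/3}p_k\lesssim ma_1M^{(4-\alpha)/6}.$$

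For over-the-air access, Hölder's inequality, as in (1), bounds it by

$$Cma_1\Big(M^{3\alpha/2}\sum_{k>M}k^{-7\alpha/4}\Big)^{2/3}\lesssim ma_1M^{(4-\alpha)/6}.$$

This proves the upper bound in (18). For the lower bound, take

$$p_k=\frac1{2M}+\frac{k^{-\alpha/4}}{2\Psi}\quad(k\le M),\qquad p_k=0\quad(k>M).$$

Then $\theta_k\gtrsim1$ for $k\le M$, and so $J(m,p)\gtrsim ma_1\Psi^{2/3}$.

We next check (3). Since $M\le(ms_1)^{1/\alpha}$ and $\alpha>2$, every recruited device has

$$mb_kp_k^{1/3}\gtrsim mb_1M^{-(\alpha+2)/6}\ge m^{2/3}b_1s_1^{-1/3}.$$

At $m=m^\star$, the hypothesis makes the left side at least one. Also $\sum_{k\le M}1/(ms_k)\lesssim K$, which gives the third condition. If $J(m,p)<ma_1$, give all power to device 1 instead. This increases the precision and satisfies (3).

Theorem 1 now applies. The sum $\Psi$ has order $M^{1-\alpha/4}$, $\ln(2M)$ or $1$ when $\alpha<4$, $\alpha=4$ or $\alpha>4$, respectively. For $\alpha<4$, (18) becomes

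$$J(m)\asymp ma_1\min\{(ms_1)^\gamma,K^{(4-\alpha)/6}\}.$$

Solving $m^\star J(m^\star)\asymp N/(\mu\Delta)$ gives (5). Parts (b) and (c) follow from (18) in the same way.

**2) Beacon-WPT.** Now $a_k=a_1$, $b_k=b_1$ and $s_k\asymp s_1k^{-\alpha/2}$. Put $M=\min\{K,\lfloor(ms_1)^{2/\alpha}\rfloor\}$.

Summing the $\theta_k$ gives $J(m)\asymp ma_1M$ for orthogonal access, and also for over-the-air access with $\alpha>4$. The allocation equal to one on the first $M$ devices attains this order and satisfies (3) at $m=m^\star$.

For over-the-air access with $\alpha<4$,

$$J(m)\asymp ma_1\min\{K,\sqrt{ms_1}\,K^{1-\alpha/4}\}.$$

The allocation $p=\mathbf 1$ is implementable for $m^\star$. Moreover, $J(m)/(ma_1)\gtrsim K^{1-\alpha/4}$, so $\ell(m)\le C$.

Theorem 2 and (2) give (6), (7) and the statement for $\alpha>4$. ∎
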